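# FedDyad: Minimax-Optimal Local Adaptive Gradient Methods via Dyadic Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, $K$ clients minimize the average of their losses while communicating rarely. For nonconvex problems, the FedDA method of Li, Huang and Huang combines local adaptive steps, constraints and variance reduction. Its guarantee needs full participation and bounded heterogeneity. Sharper rates are known for unconstrained, non-adaptive methods, but they leave polynomial gaps to the known lower bounds. We close these gaps with **FedDyad**, a local adaptive method that estimates gradient differences on dyadic time scales. It allows convex constraints, arbitrary adaptive matrices bounded below, and uniformly sampled stateless clients. It needs $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-1.5})$ gradients for every fixed number of clients, with no logarithmic factor and no heterogeneity assumption. Its full rate also improves on those of CE-LSGD and SCAFFOLD-M-VR. We prove a matching lower bound for all randomized algorithms. This determines the minimax error, up to absolute constants, jointly in smoothness, noise, first- and second-order heterogeneity, participation, local work and rounds.

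## 1 Introduction

A federated algorithm spends two resources: communication rounds and local gradient evaluations. Suppose that $r$ of the $K$ clients take part in each of $E$ rounds, and that each evaluates about $I$ stochastic gradients per round. Put $T=EI$. We ask how small the squared gradient norm can be made. The answer depends on the smoothness $L$, the initial gap $\Delta$, the noise level $\sigma$, the gradient dissimilarity $\zeta$ and the Hessian dissimilarity $\delta\le 2L$.

Li, Huang and Huang [1] study this question for adaptive gradient methods under constraints. Their main theorem assumes $r=K$ and $\zeta<\infty$. They deduce $\tilde O(\epsilon^{-1})$ rounds using the further condition $K\ge\sqrt T$. For fixed $K$, their parameter choice gives $\tilde O(\epsilon^{-5/4})$ rounds. Better bounds exist without constraints or adaptivity [2, 3], but they do not match the lower bound of [2].

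We show that the optimal rate is $\mathcal R=\mathcal R_{\rm stat}+\mathcal R_{\rm loc}+\mathcal R_{\rm het}$, where

$$
\begin{aligned}
\mathcal R_{\rm stat}&=\frac{\sigma^2}{rT}+\Big(\frac{L\Delta\sigma}{rT}\Big)^{2/3},\\
\mathcal R_{\rm loc}&=\frac{L\Delta}{T}+\min\Big\{\frac{L\Delta}{\sqrt I\,E},\ \Big(\frac{L\Delta\sigma}{T}\Big)^{2/3}\Big\},\\
\mathcal R_{\rm het}&=\min\Big\{\zeta^2,\ \frac{\delta\Delta}{E}+\min\Big\{\frac{\delta\Delta\sqrt K}{rE},\ \Big(\frac{\delta\Delta\zeta}{rE}\Big)^{2/3}\Big\}\Big\}.
\end{aligned}\tag{1}
$$

**Table 1.** Bounds on the expected squared gradient norm or its adaptive analogue, up to constants. For FedDA-MVR, the initial batch size is $I^2$ and a logarithm is omitted.

| Result | Bound | Clients per round | Local-adaptive, constrained |
|---|---|---|---|
| FedDA-MVR [1] | $(L\Delta+\sigma^2+\zeta^2)\big(\frac IE+\frac1{(KT)^{2/3}}\big)$ | $K$ | ✓ |
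| FedAvg-M-VR [3] | $\mathcal R_{\rm stat}+\frac{L\Delta}E$ | $K$ | |
| CE-LSGD [2] | $\mathcal R_{\rm stat}+\frac{L\Delta}{\sqrt IE}+\frac{\delta\Delta}E$ | $K$ | |
| SCAFFOLD-M-VR [3] | $\frac{\sigma^2}{rT}+I^{1/3}\big(\frac{L\Delta\sigma}{rT}\big)^{2/3}+\frac{L\Delta}E\big(1+\frac{\sqrt K}r\big)$ | $r$ | |
| **FedDyad (Theorem 1)** | $\mathcal R$ | $r$ | ✓ |
| Lower bound, zero-respecting [2] | $\mathcal R_{\rm stat}+\frac{L\Delta}T+\frac{\min\{\zeta^2,\delta\Delta\}}E$ | $K$ | |
| **Lower bound, randomized (Theorem 2)** | $\min\{L\Delta,\mathcal R\}$ | $r$ | |

Our **contributions** are the following.

1. We propose FedDyad and prove that it attains (1) with local adaptive steps and constraints. This improves the main theorem of [1] and removes its participation and heterogeneity assumptions.
2. The rate also improves on the unconstrained, non-adaptive bounds of [2, 3]. Under client sampling, the leading stochastic term is smaller by a factor $I^{1/3}$. Under full participation, both non-statistical terms of CE-LSGD are improved.
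3. We prove that every term of (1) is necessary. Under the assumptions of [1], bounded heterogeneity therefore does not lower the $L\Delta/\epsilon$ round complexity unless $\zeta^2=O(\epsilon)$.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_H^2=x^\top Hx$, and $[K]=\{1,\dots,K\}$. The normal cone of $\mathcal X$ at $x$ is $N_{\mathcal X}(x)$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. For an integer $t\ge1$, $\ell(t)$ is the largest power of two dividing $t$. Sums over $\ell$ run over $\{1,2,4,\dots\}$.

## 2 Related Works

**Optimization Algorithms in Federated Learning.** STEM [4] combines local steps with momentum-based variance reduction. BVR-L-SGD [5] and CE-LSGD [2] exploit Hessian similarity. From them we take the idea that one client moves the model while the others help estimate the gradient. Cheng et al. [3] remove bounded heterogeneity. The client-sampling bounds of both [2] and [3] carry the extra factor $I^{1/3}$ shown in Table 1.

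Yan et al. [6] report parameter-free rates with linear speed-up under client sampling, without constraints and without using similarity. With exact gradients, Jiang, Rodomanov and Stich [7] obtain $O(\delta\Delta(1+\sqrt K/r)/\epsilon)$ rounds after initialization. They use a delegate client and a weaker, averaged similarity condition. Recent work on composite objectives [8] and AdaGrad-type steps [9] treats stochastic gradients without variance reduction.

**Variance Reduction.** Recursive gradient differences and clipped steps come from SARAH [10] and SPIDER [11]. Nested estimators appear in [12], and binary-tree estimators in private optimization [13, 14]. We allocate effort across the tree so that it serves several sources of variance at once, and we add an estimator for randomly sampled clients.

**Lower Bounds.** We use the chain functions, random rotations and soft projection of Carmon et al. [15]. Perturbing only the first undiscovered link is due to Arjevani et al. [16], who also proved the statistical lower bound. Splitting links between clients by parity goes back to Arjevani and Shamir [17] and is used in [2]. Peng, Tang and Jia [18] proved the $\sqrt K L\Delta/\epsilon$ lower bound for individually smooth finite sums, so that special case of Theorem 2 is theirs. The new parts are the minimum in $\mathcal R_{\rm loc}$ and the joint dependence of $\mathcal R_{\rm het}$ on $\zeta,\delta,r$ under arbitrary local work.

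## 3 Preliminaries

We consider

$$
\min_{x\in\mathcal X}\ f(x)=\frac1K\sum_{k=1}^Kf^{(k)}(x),\qquad f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}f^{(k)}(x;\xi),
$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex.

An **$(E,I)$-algorithm** starts with one round in which all clients participate, as FedDA does. It then uses at most $E$ rounds with $r$ clients each. In a round, each participant makes at most $I$ sequential oracle calls. A call specifies a point and a sample, either fresh or previously drawn by that client. It returns the sample loss and its gradient. Information is exchanged only between rounds.

For an adaptive matrix $H\succeq\rho I_d$, we measure stationarity by

$$
\mathcal S_H(x)=\rho\min_{w\in N_{\mathcal X}(x)}\|\nabla f(x)+w\|_{H^{-1}}^2 .
$$

This equals $\|\nabla f(x)\|^2$ when $\mathcal X=\mathbb R^d$ and $H=\rho I_d$.

**Remark 1.** The measure $\mathcal G_t$ in [1] is defined through that algorithm's iterates. It is used there to bound a gradient mapping and, without constraints, to show $\|\nabla f\|^2\le2\kappa^2\mathcal G_t$, where $\kappa=\|H\|/\rho$. Our measure gives the sharper conversion
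$$\operatorname{dist}(0,\nabla f(x)+N_{\mathcal X}(x))^2\le\kappa\,\mathcal S_H(x).$$
It also bounds the gradient mapping for every step size $\eta$. Indeed, let $x^+$ minimize $\langle\nabla f(x),y\rangle+\|y-x\|_H^2/(2\eta)$ over $y\in\mathcal X$. Optimality gives $\|x-x^+\|_H^2/\eta\le\langle\nabla f(x)+w,x-x^+\rangle$ for every $w\in N_{\mathcal X}(x)$. Hence $\rho^2\|x-x^+\|^2/\eta^2\le\mathcal S_H(x)$.

## 4 Local Adaptive Gradients via Dyadic Variance Reduction

FedDyad limits every step to length $s$. It obtains the gradient estimate at time $t$ from the estimate at time $t-\ell(t)$ by adding an estimated gradient difference. The server applies this rule across epochs, and a client applies it within an epoch. After the opening round, each round's participants form an independent, uniformly random $r$-subset of $[K]$.

Let $D^{(k)}(x,y;b)$ be the average of $\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(y;\xi)$ over $b$ fresh samples. We use two subroutines.

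**Poll$(x,y,n)$** takes $2n$ rounds, in each of which every participant $k$ sends $D^{(k)}(x,y;I)$. If client $k$ appears in the first $n$ rounds, let $\hat d_k$ be the average of its messages in those rounds. Otherwise set $\hat d_k=\tilde d$, the average of all messages in the last $n$ rounds. The output is $\frac1K\sum_k\hat d_k$.

**Select** takes $m$ candidates with nonnegative scores. It returns one uniformly at random from the $\lceil m/2\rceil$ candidates with the smallest scores.

> **Algorithm 1: FedDyad-Server**
>
> 1. In the opening round and $E$ further rounds, each participant sends the mean of $I$ fresh stochastic gradients at $x_0$. Average each client's messages, then average over the $K$ clients, to obtain $\nu_0$.
> 2. For $\tau=0,\dots,E-1$:
>    - If $\tau\ge1$, put $\ell=\ell(\tau)$ and $\nu_\tau=\nu_{\tau-\ell}+\mathrm{Poll}(x_\tau,x_{\tau-\ell},n_\ell)$.
>    - In one more round, any one participant runs Algorithm 2 and returns $x_{\tau+1}$ and a scored candidate.
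> 3. Apply Select to the $E$ candidates. Output the chosen point $\hat x$. Let $\hat H$ denote the matrix that produced it.

> **Algorithm 2: FedDyad-Client $(x_\tau,\nu_\tau)$, run by client $k$**
>
> 1. Set $x_{\tau,0}=x_\tau$ and $\nu_{\tau,0}=\nu_\tau$.
> 2. For $i=0,\dots,I-1$:
>    - If $i\ge1$, put $\ell=\ell(i)$ and $\nu_{\tau,i}=\nu_{\tau,i-\ell}+D^{(k)}(x_{\tau,i},x_{\tau,i-\ell};b_\ell)$.
>    - Choose an adaptive matrix $H_{\tau,i}$ and put $M=H_{\tau,i}/\rho$.
>    - Compute $y_{\tau,i}=\arg\min_{y\in\mathcal X}\{\langle\nu_{\tau,i},y\rangle+\frac L2\|y-x_{\tau,i}\|_M^2\}$ and its score $g_{\tau,i}=L\|y_{\tau,i}-x_{\tau,i}\|_M$.
>    - Set $x_{\tau,i+1}=x_{\tau,i}+\min\{1,Ls/g_{\tau,i}\}(y_{\tau,i}-x_{\tau,i})$, with $Ls/0=\infty$.
> 3. Return $x_{\tau+1}=x_{\tau,I}$ and the result of Select on the pairs $(y_{\tau,i},g_{\tau,i})$.

**Remark 2.** The matrices may depend arbitrarily on everything observed so far and may change at every local step. This includes Adam- and AdaGrad-type rules with a positive offset. The gradient estimator needs no client state between rounds and sends $O(1)$ vectors per participant per round.

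## 5 Theoretical Analysis

### 5.1 Assumptions

The constants $L,\Delta,\sigma,\zeta,\delta$ are upper bounds, so we take them positive.

**Assumption 1 (Heterogeneity).** For all $x,k,k'$, we have $\|\nabla f^{(k)}(x)-\nabla f^{(k')}(x)\|\le\zeta$. Each $\nabla f^{(k)}-\nabla f$ is $\delta$-Lipschitz. Here $\zeta\le\infty$ and $\delta\le2L$.

**Assumption 2 (Initial gap).** $x_0\in\mathcal X$ and $f(x_0)-\inf_{\mathcal X}f\le\Delta$.

**Assumption 3 (Noise).** $\nabla f^{(k)}(x;\xi)$ has mean $\nabla f^{(k)}(x)$ and variance at most $\sigma^2$.

**Assumption 4 (Adaptive matrices).** Every $H_{\tau,i}$ is symmetric and satisfies $H_{\tau,i}\succeq\rho I_d\succ0$.

**Assumption 5 (Mean-squared smoothness).** $\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(y;\xi)\|^2\le L^2\|x-y\|^2$.

Assumptions 3 and 5 make every $f^{(k)}$ $L$-smooth, so $\delta=2L$ is always valid. With that choice, these are the assumptions of [1] without full participation. Taking also $\zeta=\infty$ removes Assumption 1 altogether.

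### 5.2 Convergence Property of FedDyad

Let $\omega(u)=\min\{u,1/u\}^{1/2}$, with $\omega(\infty)=0$. Choose

$$
s=\frac{\Delta}{T\sqrt{\mathcal R}},\qquad m_0=\min\Big\{I,\frac\sigma{Ls}\Big\},\qquad \mathcal M=\Big\{1,\ \frac{\sigma}{LsI},\ \frac{\zeta}{\delta sI},\ \frac Kr\Big\},
$$
$$
b_\ell=\lceil\ell\,\omega(\ell/m_0)\rceil,\qquad n_\ell=\Big\lceil\ell\max_{m\in\mathcal M}\omega(\ell/m)\Big\rceil .
$$

**Theorem 1.** Suppose Assumptions 1–5 hold. For all $E,I\ge1$ and $1\le r\le K$, FedDyad with these parameters is a $(60E,16I)$-algorithm, and
$$\mathbb E\,\mathcal S_{\hat H}(\hat x)\le C\,\mathcal R .$$

For $r=K$ and unit batch size, the bound of [1, Theorem 1] is at least a constant times
$$\frac{L\Delta I^2}{T}+\frac{L\Delta+(\sigma^2+\zeta^2)\log(T+1)}{(KT)^{2/3}},$$
whereas
$$\mathcal R\lesssim\frac{L\Delta I}{T}+\frac{L\Delta+\sigma^2}{(KT)^{2/3}}.$$

The gain over CE-LSGD can also be polynomial. For $r=K$, $L=\Delta=\sigma=1$, $I=E^5$ and $\delta=E^{-3}$, its bound has order $E^{-7/2}$, while $\mathcal R\lesssim E^{-4}$.

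**Corollary 1.** Suppose only Assumptions 2–5 hold, and let $\epsilon\le L\Delta$. FedDyad attains $\mathbb E\,\mathcal S_{\hat H}(\hat x)\le\epsilon$ with
$$
E=O\Big(\frac{L\Delta}\epsilon\Big(1+\frac{\sqrt K}r\Big)\Big),\qquad T=O\Big(E+\frac{\sigma^2}{r\epsilon}+\frac{L\Delta\sigma}{r\epsilon^{3/2}}\Big).
$$

### 5.3 Optimality

**Theorem 2.** Let $K\ge2$ and $rE\ge K$, and let $d$ be sufficiently large in terms of $K,E,I$. For every randomized $(E,I)$-algorithm, there is a problem on $\mathcal X=\mathbb R^d$ satisfying Assumptions 1, 2, 3 and 5 on which its output obeys
$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\{L\Delta,\mathcal R\}.$$
This holds even if the server chooses participants adaptively. The problem can be chosen so that every sample loss is $L$-smooth and the gradient noise is at most $\sigma$ almost surely.

The condition $rE\ge K$ says that the opening round does not dominate the total work.

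**Corollary 2.** Let $K\ge2$, $rE\ge K$, $E\ge60$ and $I\ge16$. Over unconstrained problems of arbitrary dimension, the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ for $(E,I)$-algorithms is $\Theta(\min\{L\Delta,\mathcal R\})$.

With full participation and $I\to\infty$, the minimax error thus has order $\min\{\zeta^2,\delta\Delta/E\}$. This exceeds the lower bound of [2] by a factor of up to $E$.

## 6 Conclusion

We determined the minimax rate of nonconvex federated optimization under mean-squared smoothness, and attained it with local adaptive steps, constraints and client sampling. The guarantee concerns the output of a new algorithm, not the iterates of FedDA, and its tuning uses the problem constants. Optimality refers to the Euclidean measure in high dimension. Whether adaptive matrices give a strict gain under anisotropic assumptions is a separate question.

## Appendix A: Proof of the Convergence Theorem

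### A.1 Preliminary Propositions

**Proposition 1.** For $0<m<\infty$, we have $\sum_\ell\omega(\ell/m)\le7$. If $a_\ell\ge\ell\,\omega(\ell/m)$ for all $\ell$, then $\sum_\ell\min\{\ell,m\}^2/a_\ell\le7m$.

*Proof.* The terms on either side of $m$ form geometric sequences with ratio $2^{-1/2}$, and $2/(1-2^{-1/2})<7$. The second claim follows from $\min\{\ell,m\}^2=\ell m\,\omega(\ell/m)^2$. ∎

**Proposition 2.**

(a) If $Z\sim\mathrm{Bin}(n,p)$, then $\mathbb E\frac1{1+Z}\le\frac1{(n+1)p}$.

(b) Let $W\subseteq[K]$ have a permutation-invariant law, and let $\sum_ka_k=0$. Then $\sum_{k\in W}a_k$ has mean zero and second moment at most $\mathbb P(1\in W)\sum_k\|a_k\|^2$.

*Proof.* In (a), the expectation equals $(1-(1-p)^{n+1})/((n+1)p)$. In (b), the mean is $\mathbb P(1\in W)\sum_ka_k=0$. Expanding the square gives the second moment $(\mathbb P(1\in W)-\mathbb P(1,2\in W))\sum_k\|a_k\|^2$. ∎

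### A.2 Descent Lemma

Write $e_{\tau,i}=\nu_{\tau,i}-\nabla f(x_{\tau,i})$. In the next lemma we omit indices and write $x_+$ for the next iterate.

**Lemma 1.** Every local step satisfies $x_+\in\mathcal X$, $\|x_+-x\|\le s$, and
$$
f(x_+)\le f(x)-sg+s\|e\|+Ls^2,\qquad \mathcal S_H(y)\le(2g+\|e\|)^2 .
$$

*Proof.* The point $x_+$ lies on the segment from $x$ to $y$. Since $M\succeq I_d$, we have $\|x_+-x\|\le\|x_+-x\|_M\le s$.

Optimality of $y$ means that $w=-\nu-LM(y-x)$ belongs to $N_{\mathcal X}(y)$. Thus $\langle w,x-y\rangle\le0$, that is, $\langle\nu,y-x\rangle\le-g^2/L$. Consequently,
$$\langle\nu,x_+-x\rangle\le-\min\{g^2/L,\,sg\}\le-sg+Ls^2/4 .$$
Smoothness gives $f(x_+)\le f(x)+\langle\nu,x_+-x\rangle+s\|e\|+Ls^2/2$, which proves the descent inequality.

Finally,
$$\nabla f(y)+w=(\nabla f(y)-\nabla f(x))-e-LM(y-x).$$
The three terms have $M^{-1}$-norm at most $g$, $\|e\|$ and $g$. Since $M^{-1}=\rho H^{-1}$, the last claim follows. ∎

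### A.3 Client Sampling Error

**Lemma 2.** Fix $x,y$ with $\|x-y\|\le D$. Put $v=\min\{LD,2\sigma\}^2$ and $u=\min\{\delta D,2\zeta\}^2$. Then $D^{(k)}(x,y;b)$ has variance at most $v/b$. Moreover, $\mathrm{Poll}(x,y,n)$ is unbiased for $\nabla f(x)-\nabla f(y)$, with variance at most
$$\frac{3v}{Inr}+\frac{2u}{nr}\,e^{-nr/(2K)} .$$

*Proof.* One sample difference has variance at most $L^2D^2$ by Assumption 5, and at most $4\sigma^2$ by Assumption 3. This proves the first claim.

Let $d_k=\nabla f^{(k)}(x)-\nabla f^{(k)}(y)$, with average $\bar d$. Assumption 1 gives $\|d_k-\bar d\|^2\le u$. Let $Z_k\sim\mathrm{Bin}(n,r/K)$ count the appearances of client $k$ in the first $n$ rounds. Put $W=\{k:Z_k=0\}$ and $q=\mathbb P(1\in W)\le e^{-nr/K}$. The error of Poll is
$$
\underbrace{\frac1K\sum_{k\notin W}(\hat d_k-d_k)}_{X_1}-\underbrace{\frac1K\sum_{k\in W}(d_k-\bar d)}_{X_2}+\underbrace{\frac{|W|}K(\tilde d-\bar d)}_{X_3}.
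$$
Given the participant sets, $X_1$ has mean zero and $X_2$ is fixed. Given the first $n$ rounds, $X_3$ has mean zero. Also $\mathbb EX_2=0$ by Proposition 2(b). So the three terms are centered and uncorrelated.

Using $1/Z\le2/(1+Z)$ for $Z\ge1$ and Proposition 2,
$$\mathbb E\|X_1\|^2\le\frac v{IK}\,\mathbb E\frac2{1+Z_1}\le\frac{2v}{Inr},\qquad \mathbb E\|X_2\|^2\le\frac{qu}K .$$
By Proposition 2(b), the average message of one round has variance at most $(v/I+u)/r$. Since $\mathbb E(|W|/K)^2\le q$, we get $\mathbb E\|X_3\|^2\le q(v/I+u)/(nr)$.

With $a=nr/K$, the total is at most $\frac{3v}{Inr}+\frac u{nr}(1+a)e^{-a}$. The inequality $1+a\le2e^{a/2}$ finishes the proof. ∎

### A.4 Accumulated Gradient Error

**Lemma 3.** For all $\tau$ and $i$, we have $\mathbb E\|e_{\tau,i}\|^2\lesssim V$, where
$$
V=\frac{\sigma^2}{rT}+\frac{L\sigma s}r+\min\{L^2s^2I,\,L\sigma s\}+\min\{\delta sI,\zeta\}^2+\min\Big\{\frac{\zeta^2}r,\frac{\delta sI\zeta}r,\frac{(\delta sI)^2K}{r^2}\Big\}.
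$$

*Proof.* *Initialization.* Client $k$ sends $1+Z_k$ messages, where $Z_k\sim\mathrm{Bin}(E,r/K)$. So $\nu_0$ is unbiased, with variance at most $\frac{\sigma^2}{IK}\mathbb E\frac1{1+Z_1}\le\frac{\sigma^2}{rT}$.

*Server error.* Iterating $\tau\mapsto\tau-\ell(\tau)$ reaches $0$ and uses each lag $\ell$ at most once. The error $\nu_\tau-\nabla f(x_\tau)$ is the initial error plus the Poll errors along this fixed chain. Each Poll error has mean zero given everything before that Poll, so the second moments add.

By Lemma 1, the two points in a Poll of lag $\ell$ are at most $\ell sI$ apart. Lemma 2 gives
$$
\mathbb E\|\nu_\tau-\nabla f(x_\tau)\|^2\le\frac{\sigma^2}{rT}+\frac{12}{Ir}\sum_\ell\frac{\min\{L\ell sI,\sigma\}^2}{n_\ell}+\frac8r\sum_\ell\frac{\min\{\delta\ell sI,\zeta\}^2e^{-n_\ell r/(2K)}}{n_\ell}.
$$
By Proposition 1 with $m=\sigma/(LsI)$, the middle term is at most $84L\sigma s/r$. We bound the last sum in three ways, each time by Proposition 1.

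- With $m=1$, it is at most $7\zeta^2$.
- With $m=\zeta/(\delta sI)$, it is at most $7\delta sI\zeta$.
- With $m=K/r$, it is at most $7\cdot76\,(\delta sI)^2K/r$.

The first two bounds are vacuous if $\zeta=\infty$. The third uses $\ell^2e^{-n_\ell/(2m)}\le76\min\{\ell,m\}^2$. This is clear for $\ell\le m$. For $\ell>m$, put $t=\sqrt{\ell/m}$. Then $n_\ell\ge mt$, and $t^4e^{-t/2}\le8^4e^{-4}<76$.

*Local error.* Suppose client $k$ runs epoch $\tau$. Telescoping along $i\mapsto i-\ell(i)$ gives
$$
e_{\tau,i}=\big(\nu_\tau-\nabla f(x_\tau)\big)+Y+\big(\nabla(f^{(k)}-f)(x_{\tau,i})-\nabla(f^{(k)}-f)(x_\tau)\big).
$$
Here $Y$ is a sum of conditionally centered minibatch errors, at most one for each lag $\ell<I$. The last bracket has norm at most $\min\{\delta sI,2\zeta\}$. By Lemma 2 and Proposition 1,
$$\mathbb E\|Y\|^2\le4L^2s^2\sum_{\ell<I}\frac{\min\{\ell,m_0\}^2}{b_\ell}\le28\min\{L^2s^2I,\,L\sigma s\}.$$
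Combining the three parts proves the lemma. ∎

### A.5 Proof of Theorem 1 and Corollary 1

*Cost.* At most $E/\ell$ indices $\tau<E$ have $\ell(\tau)=\ell$. Proposition 1 gives $\sum_\tau n_{\ell(\tau)}\le E+4\cdot7E=29E$. So at most $E+E+58E=60E$ rounds follow the opening round. Similarly, $\sum_ib_{\ell(i)}\le8I$. Each sample costs at most two calls, so no participant makes more than $16I$ calls in a round.

*The choice of $s$.* We have $\Delta^2/(sT)^2=\mathcal R$. By (1), each of
$$
L^2s^2=\frac{(L\Delta/T)^2}{\mathcal R},\qquad \frac{L\sigma s}r=\frac{L\Delta\sigma}{rT\sqrt{\mathcal R}},\qquad \min\{L^2s^2I,L\sigma s\}=\min\Big\{\frac{(L\Delta)^2}{IE^2\mathcal R},\frac{L\Delta\sigma}{T\sqrt{\mathcal R}}\Big\}
$$
is at most $\mathcal R$.

If $\zeta^2\le\mathcal R$, the last two terms of $V$ are each at most $\mathcal R$. Otherwise, (1) gives $\delta\Delta/E\le\mathcal R$, and also either $\delta\Delta\sqrt K/(rE)\le\mathcal R$ or $\delta\Delta\zeta/(rE)\le\mathcal R^{3/2}$. Since $sI=\Delta/(E\sqrt{\mathcal R})$, those two terms are again at most $\mathcal R$. Hence $V\le5\mathcal R$.

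*The output.* Let $\bar g$ be the average of all $T$ scores. Summing Lemma 1 gives, on every sample path,
$$\bar g\le\frac\Delta{sT}+Ls+\frac1T\sum_{\tau,i}\|e_{\tau,i}\| .$$
By Jensen's inequality and Lemma 3, $\mathbb E\bar g^2\lesssim\mathcal R$.

On a list of length $m$, Select returns a score at most twice the mean. It chooses each entry with conditional probability at most $2/m$. It is applied twice, so the score $\hat g$ and error $\hat e$ of the output step satisfy
$$\hat g\le4\bar g,\qquad\mathbb E\|\hat e\|^2\le\frac4T\sum_{\tau,i}\mathbb E\|e_{\tau,i}\|^2\lesssim\mathcal R .$$
Lemma 1 now gives $\mathbb E\,\mathcal S_{\hat H}(\hat x)\le8\,\mathbb E\hat g^2+2\,\mathbb E\|\hat e\|^2\lesssim\mathcal R$. This proves Theorem 1.

For Corollary 1, take $\delta=2L$ and $\zeta=\infty$. Then $\mathcal R\lesssim\mathcal R_{\rm stat}+\frac{L\Delta}E(1+\sqrt K/r)$. Choose the least $E$ making the second term at most $c\epsilon$, and then the least $I\ge1$ making $\mathcal R_{\rm stat}\le c\epsilon$. ∎

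## Appendix B: Proof of the Lower Bound

The hard function is a chain of $N$ blocks with $n$ coordinates each. An oracle call exposes at most one new coordinate. The next block becomes visible only after a constant fraction of the current block is exposed. Progress can therefore be bounded deterministically, which avoids logarithmic losses in $K$.

### B.1 The Hard Functions

Fix a smooth nondecreasing function $A$ with $A=0$ on $(-\infty,\frac14]$ and $A=1$ on $[\frac12,\infty)$. For $z=(z_1,\dots,z_N)\in(\mathbb R^n)^N$, put $p_0=1$ and
$$
p_i=\frac1n\sum_{j=1}^n\tanh(\sqrt n\,z_{ij}),\qquad h_{ij}=\sqrt n\tanh z_{ij},\qquad h_i=\frac1n\sum_{j=1}^nh_{ij},
$$
$$
w_i=A(p_{i-1})\Big[1-A\Big(128\sum_{l\ge i}(p_l-\tfrac18)_+^2\Big)\Big].
$$
For $\theta\in[0,3]^N$ and $j\in[n]$, define
$$
F=-\sum_{i=1}^NA(p_{i-1})(1+h_i),\qquad F_{\theta,j}=F+\sum_{i=1}^Nw_i\,(h_i-\theta_ih_{ij}).
$$

Let $U\in\mathbb R^{d\times nN}$ have orthonormal columns $u_{ij}$. Put $\Lambda=C_0\sqrt{nN}$, where $C_0$ is a sufficiently large absolute constant, and set
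$$\pi(x)=\big(1-A(\|x\|/(4\Lambda))\big)x.$$
Then $\pi(x)=x$ for $\|x\|\le\Lambda$, and $\|\pi(x)\|\le\min\{\|x\|,2\Lambda\}$. The Jacobian of $\pi$ has norm at most $C$ and is $(C/\Lambda)$-Lipschitz. For a function $G$ of $z$, write
$$\hat G(x)=G(U^\top\pi(x))+\|x\|^2/10 .$$

**Lemma 4.** The gradients of $\hat F$ and $\hat F_{\theta,j}$ are $C\sqrt n$-Lipschitz. Moreover, $\|\nabla\hat F_{\theta,j}-\nabla\hat F\|\le C\sqrt n$ and $\hat F(0)-\inf\hat F\le4N$.

*Proof.* Call a function $B$-regular if its absolute value, gradient norm and gradient Lipschitz constant are all at most $B$. The product of a $B$-regular and a $B'$-regular function is $4BB'$-regular.

Each $p_i$ is $1$-regular, and $h_{ij}$ and $h_i$ are $\sqrt n$-regular. The $p_i$ depend on disjoint blocks, so the Jacobian of $z\mapsto(p_1,\dots,p_N)$ has norm at most $1$ and is $1$-Lipschitz.

As a function of $(p_l)_{l\ge i}$, the bracket in $w_i$ has gradient $-256A'(128\|v\|^2)v$, where $v=((p_l-\frac18)_+)_{l\ge i}$. This expression vanishes for $\|v\|\ge\frac1{16}$, and it is bounded and Lipschitz with absolute constants. Thus $w_i$ is $C$-regular.

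On the closed support of $w_i$, we have $p_{i-1}\ge\frac14$ and $p_l\le\frac3{16}$ for all $l\ge i$. These supports are therefore pairwise disjoint. At any pair of points, at most two summands of $F_{\theta,j}-F$ contribute. Hence $F_{\theta,j}-F$ is $C\sqrt n$-regular.

Each summand of $F$ is $C\sqrt n$-regular, and summands whose indices have the same parity depend on disjoint blocks. So $\nabla F$ is $C\sqrt n$-Lipschitz and $\|\nabla F\|\le C\sqrt{nN}$. The chain rule and the bounds on $\pi$ give the gradient claims.

Finally, $|h_i|\le\|z_i\|$, and $z=U^\top\pi(x)$ satisfies $\|z\|\le\|x\|$. Therefore
$$\hat F(x)\ge\sum_i\big(-1-\|z_i\|+\|z_i\|^2/10\big)\ge-\tfrac72N,$$
while $\hat F(0)=-1$. ∎

**Lemma 5.** If $p_N(U^\top\pi(x))<\frac12$, then $\|\nabla\hat F(x)\|^2\ge\frac1{175}$.

*Proof.* If $\|x\|\ge\Lambda$, then $\|\nabla\hat F(x)\|\ge\Lambda/5-C\sqrt{nN}\ge1$ by the choice of $C_0$.

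Otherwise, put $z=U^\top x$ and $G_{ij}=-\sqrt n\,\langle u_{ij},\nabla\hat F(x)\rangle$. Then $\|\nabla\hat F(x)\|^2\ge\frac1n\sum_jG_{ij}^2$ for each $i$, and
$$
G_{ij}=A(p_{i-1})\operatorname{sech}^2z_{ij}+A'(p_i)(1+h_{i+1})\operatorname{sech}^2(\sqrt nz_{ij})-\frac{\sqrt nz_{ij}}5 .
$$
The middle term is absent when $i=N$.

Suppose some $h_i<-1$, and take the largest such $i$. The first two terms are nonnegative, so $G_{ij}\ge\sqrt n|z_{ij}|/5$ whenever $z_{ij}<0$. The negative part of $z_i$ has norm at least $-h_i>1$. Hence $\|\nabla\hat F(x)\|\ge\frac15$.

Suppose instead that all $h_i\ge-1$. Take the smallest $i$ with $p_i<\frac12$, so that $A(p_{i-1})=1$. Let $\alpha$ be the fraction of indices $j$ with $\sqrt nz_{ij}\le1$. Since $\tanh1>\frac34$, we have $\frac12>\frac34(1-\alpha)-\alpha$, and so $\alpha>\frac17$.

Each of these indices has $G_{ij}\ge\frac15$. If $\sqrt nz_{ij}<-1$, the last term suffices. If $|\sqrt nz_{ij}|\le1$, use $\operatorname{sech}^2z_{ij}\ge\operatorname{sech}^21>\frac25$. Thus $\|\nabla\hat F(x)\|^2\ge\frac1{7\cdot25}$. ∎

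### B.2 Information in Local Updates

A *state* is a pair $(a,J)$ with $a\in[N]$, $J\subseteq[n]$ and $|J|\le n/16$. Its *known set* is
$$\mathcal K=\{(i,j):i<a\}\cup(\{a\}\times J).$$
Call $z$ *uninformed* for this state if $|z_{ij}|<1/(16\sqrt n)$ for all $(i,j)\notin\mathcal K$.

**Lemma 6.** On the open set of uninformed points, $F_{\theta,j}$ equals a function $F^a_{\theta,j}$ that depends only on the blocks $i<a$ and, if $\theta_a\ne0$, on $z_{aj}$.

*Proof.* At an uninformed point, $p_i<\frac18$ for all $i\ge a$. Thus all summands with $i>a$ vanish. In the summands with $i<a$, the sum defining $w_i$ may be restricted to $l<a$. Finally $w_a=A(p_{a-1})$, so the two summands with $i=a$ combine to $-A(p_{a-1})(1+\theta_ah_{aj})$. These expressions define $F^a_{\theta,j}$ on the whole space. ∎

We use three families of problems. In each, $\theta_ih_{ij}$ averages to $h_i$ over clients and samples, so the global objective is $\hat F$.

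- **Family I (noise).** Every client has sample loss $\hat F_{\mathbf 1,\xi}$, with $\xi$ uniform on $[n]$. The clients are identical. There is no noise if $n=1$.
- **Family II (parity).** Take $n=1$. Let $K_i$ count the clients whose index has the parity of $i$. Client $k$ has the deterministic loss $\hat F_{\theta,1}$, where $\theta_i=K/K_i\le3$ if $k\equiv i\pmod 2$, and $\theta_i=0$ otherwise.
- **Family III (groups).** Take $16\le n\le K$. Split the clients into $n$ groups of sizes $K'_j\ge\lfloor K/n\rfloor$. Clients in group $j$ have the deterministic loss $\hat F_{\theta,j}$, with every $\theta_i=K/(nK'_j)\le2$.

Define the *ideal run* of an algorithm as follows.

1. The server starts in state $(1,\emptyset)$. Participants copy its state at the start of each round.
2. When a client in state $(a,J)$ calls $\hat F_{\theta,j}$, it receives the value and gradient of $\hat F^a_{\theta,j}$. If $\theta_a\ne0$, it adds $j$ to $J$, and we say that $(a,j)$ is *touched*.
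3. Whenever $|J|>n/16$, block $a$ is *completed* and the state becomes $(a+1,\emptyset)$.
4. After a round, the server takes the largest $a$ among the participants and the union of their sets $J$ at that level. It then applies rule 3.

**Lemma 7.** Whatever the oracle answers are, the ideal run completes at most $B$ blocks, where:

| Family | Range of $n$ | $B$ |
|---|---|---|
| I | $1\le n\le I$ | $36T/n$ |
| I | $1\le n\le rT$ | $32rT/n$ |
| II | $n=1$ | $2E$ |
| III | $16\le n\le K$ | $64rE/n$ |

*Proof.* There are at most $2E$ rounds and at most $K+rE\le2rE$ participations. Every completed block has more than $n/16$ touched coordinates.

For the first row, each completion by a client after its first in that round needs more than $n/16$ calls. The server adds at most one completion. So a round advances by at most $2+16I/n\le18I/n$ blocks.

For the second row, there are at most $2rT$ calls, and each touches at most one coordinate.

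In Family II, a client that completes block $a$ has $\theta_{a+1}=0$, and all sets $J$ are empty at the end of a round. So a round advances by at most one block.

In Family III, a participant touches at most its own coordinate in the current block and in the next one. It cannot complete the latter because $1\le n/16$. At most $4rE$ coordinates are therefore touched. ∎

From now on take $N=\lfloor B\rfloor+1$. Then $N\le2B$, and the ideal run always has $a\le N$.

**Lemma 8.** In each case of Lemma 7, if $d$ is large enough, then for every algorithm there is a $U$ such that its output satisfies $\mathbb E\|\nabla\hat F(\hat x)\|^2\ge\frac1{350}$.

*Proof.* Draw $U$ uniformly. Condition on the algorithm's coins and on the clients' sequences of fresh samples, which are independent of $U$. Index the possible calls by round, client and position within the round. Treat the output as one more query, made in the server's final state.

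Fix such an index and a set $\mathcal K$. Let $U_{\mathcal K}$ be $U$ with all columns outside $\mathcal K$ replaced by zero. The ideal run is defined for this matrix too. Let $x_{\mathcal K}$ be its query at the chosen index, or $0$ if no such query is made. Then $x_{\mathcal K}$ is a function of $U_{\mathcal K}$ alone.

Suppose that in the ideal run with $U$, this query is made with known set $\mathcal K$. All answers from earlier rounds, and this client's earlier answers in the current round, involve only columns in $\mathcal K$. By induction over these answers, the query equals $x_{\mathcal K}$.

Given $U_{\mathcal K}$, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-nN$. Since $\|\pi\|\le2\Lambda$, Markov's inequality gives
$$
\mathbb P\Big(|\langle u_{ij},\pi(x_{\mathcal K})\rangle|\ge\frac1{16\sqrt n}\Big)\le\frac{1024\,n\Lambda^2}{d-nN}\qquad\text{for }(i,j)\notin\mathcal K .
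$$
The numbers of query indices, sets $\mathcal K$ and columns do not depend on $d$. For large $d$, a union bound shows that with probability at least $\frac12$, $U^\top\pi(x)$ is uninformed for every query $x$ of the ideal run.

On this event, Lemma 6 and induction show that the real and ideal runs coincide. The output then has $p_N<\frac18$, so Lemma 5 applies. Averaging over the coins and samples, and fixing a suitable $U$, proves the claim. ∎

### B.3 Proof of Theorem 2 and Corollary 2

Fix an algorithm and translate so that $x_0=0$. Let $\mathcal E$ be its worst-case error over the problems described in Theorem 2. Take $d$ large enough for the finitely many constructions in Lemma 7.

*Rescaling.* Replace each loss by $\frac\Delta{4N}\hat F_{\theta,j}(4N\gamma x/\Delta)$. This multiplies gradients by $\gamma$ and their Lipschitz constants by $4N\gamma^2/\Delta$. By Lemma 4, the initial gap is at most $\Delta$. The remaining requirements hold provided that:

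- $\gamma^2\le cL\Delta/(\sqrt nN)$ in every family;
- $\gamma^2\le c\sigma^2/n$ in Family I with $n>1$;
- $\gamma^2\le c\min\{\delta\Delta/(\sqrt nN),\,\zeta^2/n\}$ in Families II and III.

Lemma 8 gives $\mathcal E\ge\gamma^2/350$. Using $N\le2B$ and $\delta\le2L$, the cases with $n=1$ yield
$$
\mathcal E\gtrsim\frac{L\Delta}T,\qquad\mathcal E\gtrsim\min\Big\{\frac{\delta\Delta}E,\zeta^2\Big\}.\tag{2}
$$
In the same way, $\mathcal E\gtrsim\min\{a\sqrt n,\,b^2/n\}$ for all integers $1\le n\le m$, for each of
$$
(a,b,m)=\Big(\frac{L\Delta}T,\sigma,I\Big),\quad\Big(\frac{L\Delta}{rT},\sigma,rT\Big),\quad\Big(\frac{\delta\Delta}{rE},\zeta,K\Big).
$$
For the last triple, the range $n<16$ follows from (2).

*Choosing $n$.* Clip $(b^2/a)^{2/3}$ to $[1,m]$ and round down. This choice gives
$$\mathcal E\gtrsim\min\{a\sqrt m,\ (ab)^{2/3},\ b^2\}.\tag{3}$$
For the first two triples, the entry $b^2$ can be dropped. Indeed, $b^2\le(ab)^{2/3}$ implies $(ab)^{2/3}\le a\le L\Delta/T$, and then (2) applies.

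Together with (2), the first triple gives $\mathcal E\gtrsim\mathcal R_{\rm loc}$ and the third gives $\mathcal E\gtrsim\mathcal R_{\rm het}$. The second gives
$$\mathcal E\gtrsim\min\Big\{\frac{L\Delta}{\sqrt{rT}},\Big(\frac{L\Delta\sigma}{rT}\Big)^{2/3}\Big\}.\tag{4}$$

*The estimation term.* We use the standard two-point argument. Put $\mu^2=\min\{L\Delta,\sigma^2/(100rT)\}$. Give every client the loss $\frac L2\|x\|^2-\xi x_1$, where $\xi\in\{\pm\sigma/2\}$ has mean $\mu$ in one problem and $-\mu$ in the other. Both problems are admissible, with initial gap $\mu^2/(2L)\le\Delta$.

The Kullback–Leibler divergence between the two sample laws is at most their $\chi^2$ divergence, which is at most $17\mu^2/\sigma^2$. At most $2rT$ samples are drawn. By Pinsker's inequality, the two output laws are within total variation distance $\frac12$. In one of the problems, therefore, $\hat x_1\mathbb E\xi\le0$ with probability at least $\frac14$. On that event $\|\nabla f(\hat x)\|\ge\mu$. Hence
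$$\mathcal E\gtrsim\min\{L\Delta,\ \sigma^2/(rT)\}.$$

If $\sigma^2/(rT)\ge L\Delta$, the theorem follows at once. Otherwise $\mathcal E\gtrsim\sigma^2/(rT)$. Combining this with (4) and the identity
$$\Big(\frac{L\Delta\sigma}{rT}\Big)^{2/3}=\Big(\frac{L\Delta}{\sqrt{rT}}\Big)^{2/3}\Big(\frac{\sigma^2}{rT}\Big)^{1/3}$$
gives $\mathcal E\gtrsim\mathcal R_{\rm stat}$. Thus $\mathcal E\gtrsim\mathcal R$, which proves Theorem 2.

For the upper bound in Corollary 2, run FedDyad with $\lfloor E/60\rfloor$ epochs, $\lfloor I/16\rfloor$ local steps and $H_{\tau,i}=\rho I_d$. This changes (1) by at most a constant factor. If $\mathcal R>L\Delta$, output $x_0$ instead, since smoothness gives $\|\nabla f(x_0)\|^2\le2L\Delta$. ∎
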